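# The Exact Worst-Case Ratio of the Best α-Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider non-preemptive scheduling of $n$ jobs with release dates on one machine so as to minimize the total weighted completion time. An α-schedule sequences the jobs by the times at which an α-fraction of each has been processed in the LP schedule, the preemptive schedule that always runs an available job of largest weight to processing time ratio. Goemans, Queyranne, Schulz, Skutella and Wang showed that the best α-schedule is within a factor 1.7451 of the LP bound, and they used a separate α for every job to reach 1.6853. We determine how good one common α really is. The worst-case ratio of the best α-schedule is exactly $c^*=1.6373\ldots$, both against the LP bound and against the optimum. The upper bound is attained in expectation by an on-line algorithm that draws a single random number. The lower bound shows that no choice of a common α reaches the ratio $e/(e-1)$ known for unit weights. We also compute the best α-schedule in $O(n\log^2 n)$ time, show that the known guarantee for each fixed α is tight, and give a 1.98-competitive algorithm that tosses one biased coin.

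**Keywords:** scheduling, α-points, LP relaxation, worst-case analysis, on-line algorithm

**AMS subject classification:** 90B35, 68W25, 68W27, 90C27

## 1 Introduction

In the problem $1|\,r_j\,|\sum w_jC_j$ we are given jobs $j=1,\dots,n$ with processing times $p_j>0$, release dates $r_j\ge0$ and weights $w_j>0$. They are to be processed without interruption on one machine so that the weighted sum of their completion times $C_j$ is as small as possible. We write OPT for the optimal value.

The *LP schedule* is the preemptive schedule that always runs an available job of largest ratio $w_j/p_j$. It solves two linear programming relaxations of the problem, whose common value $Z$ is a lower bound on OPT [5]. For $0<\alpha\le1$, the *α-point* $t_j(\alpha)$ is the earliest time by which the LP schedule has spent $\alpha p_j$ units on job $j$. The *α-schedule* runs the jobs in order of their α-points, each as early as possible. The *on-line α-schedule* uses the same order but starts no job before its α-point, so it can be built without knowing future jobs. We denote the values of these two schedules by $\mathrm{val}(\alpha)\le\widehat{\mathrm{val}}(\alpha)$.

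Sequencing by α-points goes back to Phillips, Stein and Wein [11] and to Hall, Shmoys and Wein [6]; see Skutella [12] for a survey. For unit weights the method is completely understood. Chekuri, Motwani, Natarajan and Stein [3] took α-points in the shortest remaining processing time schedule and proved that the best α gives ratio $e/(e-1)\approx1.582$. Torng and Uthaisombut [14] showed that this analysis is tight.

For general weights, Goemans [4] obtained the ratio $1+\sqrt2$ with a fixed α and the ratio 2 with a random one. Goemans, Queyranne, Schulz, Skutella and Wang [5] improved the latter to 1.7451, with a distribution that is optimal for their analysis. They then gave up the common α, drew an independent $\alpha_j$ for each job, and obtained 1.6853. To our knowledge this is still the best published bound on $\mathrm{OPT}/Z$, and the best published explicit competitive ratio; see Jäger [8], who extends it to stochastic processing times.

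Deterministic on-line algorithms can achieve ratio 2 and no better [2, 7], and randomized ones cannot beat $e/(e-1)$ [13]. The scheme of Lübbecke, Maurer, Megow and Wiese [10] approaches the optimal competitive ratio without identifying its value. Off-line, there is a polynomial-time approximation scheme [1].

The results of [5] suggest that a common α had been exhausted at 1.7451. We ask where its limit actually lies: *if α may be chosen after seeing the instance, how bad can the α-schedule be?*

**Theorem 1.1.** *There is a constant $c^*$, defined in Section 3.2, with $1.6373<c^*\le1.6374$ and the following properties.*

(a) *Let α have density $(c^*-1)e^\alpha$ on $\bigl(0,\ln\frac{c^*}{c^*-1}\bigr]$. Then $\mathrm E[\widehat{\mathrm{val}}(\alpha)]\le c^*Z$ for every instance.*

(b) *For every $\varepsilon>0$ there is an instance in which $\mathrm{val}(\alpha)\ge(c^*-\varepsilon)\,\mathrm{OPT}$ for all $\alpha\in(0,1]$.*

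Thus $c^*$ is the supremum of both $\min_\alpha\mathrm{val}(\alpha)/Z$ and $\min_\alpha\mathrm{val}(\alpha)/\mathrm{OPT}$. It is also the best competitive ratio, against an oblivious adversary, that the on-line α-schedule attains under any distribution of α. In particular, one common α beats the bound that was known for independent $\alpha_j$'s. Table 1 summarizes the results.

| Choice of α | Earlier bounds [4, 5] | This paper |
|---|---|---|
| one fixed value, chosen optimally | between 2 and $1+\sqrt2$ | exactly $1+\sqrt2$ |
| random, two fixed values | | at most 1.98 |
| random, or best for the instance | between 1.5819 and 1.7451 | exactly $c^*=1.6373\ldots$ |
| independent $\alpha_j$'s | between 1.5819 and 1.6853 | |

*Table 1: Worst-case ratios relative to $Z$. The two exact values also hold relative to OPT.*

The randomized algorithms of [5] are analyzed one job at a time. This charges a job in full for a long job that preempts it, and ignores that the long job must then carry a large weight of its own. We analyze sets of jobs instead, as [4, 5] do for a fixed α. The family of truncated exponential densities is also taken from [5].

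The new difficulty is the idle time that the α-schedule inserts into a set of jobs. It is a maximum over the paths of the forest of preemptions, and the maximizing path changes with α. We show that its expectation is controlled by three numbers, whatever the forest looks like. For our density they describe a concrete instance: a long job, many tiny jobs and another long job, each preempting its predecessor. As in the worst case of Kawaguchi and Kyan [9] for parallel machines, these jobs all have the same ratio $w_j/p_j$.

Section 2 reduces the analysis to blocks of the LP schedule. Section 3.1 gives an upper bound for an arbitrary distribution of α. Section 3.2 defines $c^*$, and Section 3.3 proves Theorem 1.1(a). Section 3.4 computes the best α-schedule in $O(n\log^2n)$ time, compared with $O(n^2)$ in [5]. Section 3.5 contains the lower bounds, and Section 4 some closing remarks.

## 2 The LP Schedule

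We number the jobs so that $w_1/p_1\ge\dots\ge w_n/p_n$ and give priority to smaller indices. Let $M_j$ be the mean busy time of job $j$, that is, the average of the times at which the LP schedule processes it. We use the following result [5, Section 2.2]:
$$Z=\sum_j w_j\Bigl(M_j+\frac{p_j}{2}\Bigr)\le\mathrm{OPT}.$$
We write $p(S)=\sum_{j\in S}p_j$ and $t^+=\max\{t,0\}$.

### 2.1 Blocks

A set $S$ of jobs is a *block* if the LP schedule processes all of $S$, and nothing else, in some interval $[r,r+P]$, where $P=p(S)$. Put $Q=\sum_{j\in S}p_j^2$. Then
$$\sum_{j\in S}p_j\Bigl(M_j+\frac{p_j}2\Bigr)=rP+\frac{P^2+Q}{2}. \tag{1}$$

For each $i$, the maximal intervals in which the LP schedule works on $\{1,\dots,i\}$ partition this set into blocks. Give these blocks the coefficient $w_i/p_i-w_{i+1}/p_{i+1}\ge0$, where $w_{n+1}/p_{n+1}:=0$. This expresses the linear form $\sum_jw_jC_j$ as a nonnegative combination of the forms $\sum_{j\in S}p_jC_j$.

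Let $\widehat C_j$ be the completion time of $j$ in the on-line α-schedule. To prove $\mathrm E[\widehat{\mathrm{val}}(\alpha)]\le cZ$, it therefore suffices to bound $\mathrm E\sum_{j\in S}p_j\widehat C_j$ by $c$ times (1) for every block. This reduction is from [4, 5].

Fix a block $S$ and abbreviate $t_j=t_j(\alpha)$. For any job $k$, let $\eta_k$ be the fraction of $k$ that the LP schedule has processed by time $r$. Define
$$B=\sum_{k:\,\alpha\le\eta_k}(1+\alpha-\eta_k)p_k,\qquad I_i=t_i-r-\sum_{k\in S:\,t_k<t_i}p_k,\qquad I=\max_{i\in S}I_i .$$
The quantity $B$ is the estimate of the backlog used in [3, 5], while $I$ accounts for idle time within the block. Both are nonnegative.

**Lemma 2.1.** *For every α,*
$$\sum_{j\in S}p_j\widehat C_j\le rP+\frac{P^2+Q}2+P\,(B+I).$$

*Proof.* Let $j\in S$ and $S_j=\{k\in S:t_k<t_j\}$. The start time of $j$ is the maximum of
$$t_i+\sum_{k:\,t_i\le t_k<t_j}p_k \tag{2}$$
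over all jobs $i$ with $t_i\le t_j$. The jobs with α-point in $(r,r+P]$ are exactly those of $S$. So if $t_i>r$, then (2) equals $r+I_i+p(S_j)$.

If $t_i\le r$, let $K=\{k:t_i\le t_k\le r\}$. Each $k\in K$ has $\eta_k\ge\alpha$ and is processed for at least $(\eta_k-\alpha)p_k$ units of $[t_i,r]$ in the LP schedule. Hence $t_i+p(K)\le r+B$, and (2) is at most $r+B+p(S_j)$.

In both cases (2) is at most $r+B+I+p(S_j)$. The claim follows from $\sum_{j\in S}p_j(p(S_j)+p_j)=(P^2+Q)/2$. □

### 2.2 The Preemption Forest

The *span* of a job is the interval from its start to its completion in the LP schedule. A job that starts strictly inside the span of $k$ has higher priority than $k$, so it finishes before $k$ resumes. Any two spans are therefore nested or have disjoint interiors, and inclusion of spans makes $S$ a rooted forest.

Let $T_k$ be the subtree rooted at $k$. If $c$ has a parent, denote it by $\pi(c)$, and let $\mu_c$ be the fraction of $\pi(c)$ processed before $c$ starts. For a root $c$ put $\mu_c=0$. Finally, for $\mu\in[0,1]$ let
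$$\xi_\mu(\alpha)=\mu-\mathbf 1\{\alpha\le\mu\}.$$
Note that $\xi_\mu(\alpha)\le\alpha$ and $\xi_0(\alpha)=0$.

**Lemma 2.2.** *For $i\in S$,*
$$I_i=\alpha p_i+\sum_{c}\xi_{\mu_c}(\alpha)\,p_{\pi(c)},$$
*where the sum is over all non-roots $c$ with $i\in T_c$.*

*Proof.* Each $k\in S$ contributes to $I_i$ the amount of it processed by time $t_i$, minus $p_k$ if $t_k<t_i$. For $k=i$ this is $\alpha p_i$. For any other job that is finished or not yet started it is zero. The remaining jobs are the proper ancestors $\pi(c)$ of $i$. Such a job has been processed to the fraction $\mu_c$, and its α-point precedes $t_i$ exactly when $\alpha\le\mu_c$. □

## 3 Tight Bounds for α-Schedules

### 3.1 Bounding the expected idle time

Let α be any random variable with values in $(0,1]$ and mean $m$, and let $\kappa>0$. For $\mu\in[0,1]$ and a Borel set $A\subseteq(0,1]$ define
$$a=\mathrm E\bigl[\xi_\mu(\alpha)\mathbf 1\{\alpha\in A\}\bigr],\qquad u=\mathrm E\bigl[\alpha\mathbf 1\{\alpha\notin A\}\bigr],\qquad v=\mathrm E\bigl[(\alpha-\xi_\mu(\alpha))\mathbf 1\{\alpha\in A\}\bigr],$$
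$$H(\mu,A)=u^2+v^2+2\kappa a-\kappa^2 .$$
We write $a(\mu,A)$ when the arguments matter. We always have $u,v\ge0$ and $a+u+v=m$.

**Theorem 3.1.** *Suppose that*

(i) $\mathrm E[(1+\alpha-\eta)\mathbf 1\{\alpha\le\eta\}]\le\kappa\eta$ *for all $\eta\in[0,1]$, and*

(ii) $H(\mu,A)\le0$ *whenever* $a(\mu,A)\ge0$.

*Then $\mathrm E[\widehat{\mathrm{val}}(\alpha)]\le(1+\kappa)Z$ for every instance.*

Condition (i) appears in [5] and controls the backlog. Condition (ii) controls the idle time, by way of the following lemma.

**Lemma 3.2.** *Let the nodes of a rooted forest have masses $\nu_k\ge0$ with total $\bar\nu$, and let $\nu(T_k)$ be the mass of the subtree at $k$. Let $a\ge0$, and suppose that the numbers $b_k$ satisfy*
$$b_k\le\nu_k+\sum_{c\text{ child of }k}\min\{a,\nu(T_c)\}.$$
*Then $\sum_k(b_k-a)^+\le(\bar\nu-a)^+$.*

*Proof.* The function $g(t)=(t-a)^+$ is nondecreasing and superadditive on $[0,\infty)$. It thus suffices to show $\sum_{i\in T_k}g(b_i)\le g(\nu(T_k))$ for every $k$. We use induction from the leaves. If $b_k\le a$, the sum is at most $\sum_c g(\nu(T_c))\le g(\nu(T_k))$, where $c$ ranges over the children of $k$. Otherwise it is at most
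$$\nu_k-a+\sum_c\bigl(\min\{a,\nu(T_c)\}+g(\nu(T_c))\bigr)=\nu(T_k)-a. \qquad\square$$

*Proof of Theorem 3.1.* Fix a block $S$. Condition (i) gives $\mathrm E[B]\le\kappa\sum_k\eta_kp_k\le\kappa r$. By Lemma 2.1 it remains to prove
$$P\cdot\mathrm E[I]\le\kappa\,\frac{P^2+Q}2. \tag{3}$$

Let $J(\alpha)$ be the smallest index $i\in S$ with $I_i=I$. For $k\in S$ put
$$A_k=\{\alpha:J(\alpha)\in T_k\},\qquad \nu_k=\mathrm E[\alpha\mathbf 1\{J(\alpha)=k\}],\qquad a_k=a(\mu_k,A_k).$$
By Lemma 2.2,
$$\mathrm E[I]=\sum_{k\in S}b_kp_k,\qquad\text{where } b_k=\nu_k+\sum_{c\text{ child of }k}a_c .$$

Choose $\ell\in S$ with $a_\ell$ largest, and let $a,u,v$ be the three numbers of the pair $(\mu_\ell,A_\ell)$. Since $a_k=0$ for a root $k$, we have $a\ge0$. Since $\xi_\mu(\alpha)\le\alpha$, we have
$$a_c\le\min\{a,\nu(T_c)\}\quad\text{for all }c\in S. \tag{4}$$

The subtree $T_\ell$ has mass $a+v$, and the rest of the forest has mass $u$. Lemma 3.2, applied to $T_\ell$, gives
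$$\sum_{k\in T_\ell}(b_k-a)^+\le v .$$
Next replace $T_\ell$ by a single leaf whose mass and $b$-value are both $a$. Inequality (4) survives, because every subtree whose mass has changed still has mass at least $a$. The new forest has total mass $a+u$, so Lemma 3.2 gives
$$\sum_{k\in S\setminus T_\ell}(b_k-a)^+\le u .$$

Let $p'$ and $p''$ be the largest processing times in $S\setminus T_\ell$ and in $T_\ell$, with $p'=0$ if the first set is empty. As $p'^2+p''^2\le Q$, we obtain
$$\mathrm E[I]\le aP+up'+vp''\le aP+\sqrt{(u^2+v^2)\,Q}.$$
Condition (ii) says that $u^2+v^2\le\kappa(\kappa-2a)$. Hence
$$P\cdot\mathrm E[I]\le aP^2+\sqrt{(\kappa-2a)P^2\cdot\kappa Q}\le aP^2+\frac{(\kappa-2a)P^2+\kappa Q}{2},$$
which is (3). □

As a first application, one coin toss is enough to beat every deterministic on-line algorithm.

**Corollary 3.3.** *Let $\alpha=0.465$ with probability $0.455$, and $\alpha=0.85$ otherwise. Then $\mathrm E[\widehat{\mathrm{val}}(\alpha)]\le1.98\,Z$.*

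*Proof.* Take $\kappa=0.98$; here $m=0.674825$. It suffices to check (i) at the two atoms, where it reads $0.455\le0.4557$ and $0.824825\le0.833$.

For fixed $A$, the numbers $u$ and $a+v$ are fixed, and $H$ increases with $a\ge0$ because $v\le m<\kappa$. According as $A$ contains no atom, only the first, only the second, or both, $a$ is at most $0$, $0.211575$, $0.46325$ or $0.465$. The corresponding values of $u^2+v^2+2\kappa a$ are below $0.456$, $0.630$, $0.953$ and $0.956$. All are less than $\kappa^2=0.9604$. □

### 3.2 The constant $c^*$

For $\kappa\ge1/(e-1)$ let $\delta=\ln(1+1/\kappa)\le1$. Let α have density $f(\alpha)=\kappa e^\alpha$ on $(0,\delta]$, and let $F$ be its distribution function. Then $m=(1+\kappa)\delta-1$, and integration gives
$$\mathrm E[(1+\alpha-\eta)\mathbf 1\{\alpha\le\eta\}]=\kappa\eta\qquad(0\le\eta\le\delta). \tag{5}$$
The left-hand side decreases for $\eta\ge\delta$, so condition (i) holds. Note that α decreases stochastically as κ grows.

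For $\mu\in[0,\delta]$, the *threshold set* $A=(\mu,1]$ has
$$a=\mu(1+\kappa-\kappa e^\mu),\qquad u=\kappa\bigl(1-(1-\mu)e^\mu\bigr),\qquad v=m-a-u .$$
Write $H_\kappa(\mu)=u^2+v^2+2\kappa a-\kappa^2$ for these values. We define
$$\kappa^*=\min\Bigl\{\kappa\ge\tfrac1{e-1}:\ H_\kappa(\mu)\le0\text{ for all }\mu\in[0,\delta]\Bigr\},\qquad c^*=1+\kappa^* .$$

**Lemma 3.4.** *The minimum exists, $0.6373<\kappa^*\le0.6374$, and $\max_\mu H_{\kappa^*}(\mu)=0$.*

We first record three facts that will also be needed later. The first is that, for any pair $(\mu,A)$ and any reals $x,y$,
$$a+ux+vy-\frac\kappa2(1+x^2+y^2)=\frac{H(\mu,A)}{2\kappa}-\frac\kappa2\Bigl[\Bigl(x-\frac u\kappa\Bigr)^2+\Bigl(y-\frac v\kappa\Bigr)^2\Bigr]. \tag{6}$$

For the second, let $\Delta=\{(x,y):x,y\ge0,\ x+y\le1\}$. For $(x,y)\in\Delta$ the function
$$D(\alpha)=\begin{cases}\alpha x&\text{if }\alpha\le\mu,\\ \mu+(\alpha-\mu)y&\text{if }\alpha>\mu\end{cases} \tag{7}$$
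is nondecreasing. It satisfies $\mathrm E[D(\alpha)]=a+ux+vy$, where $a,u,v$ belong to the threshold set.

The third is that, for any pair $(\mu,A)$,
$$m\le\tfrac78\kappa,\quad a\ge0,\quad H(\mu,A)>0\quad\Longrightarrow\quad u+v<\tfrac12\kappa,\quad a>\tfrac38\kappa. \tag{8}$$
Indeed, $s=u+v$ lies in $[0,\kappa]$, and
$$0<H\le s^2+2\kappa(m-s)-\kappa^2\le(\kappa-s)^2-\kappa^2/4 .$$
So $s<\kappa/2$, and then $2\kappa a>\kappa^2-s^2>3\kappa^2/4$.

*Proof of Lemma 3.4.* At $\mu=0.52$ the formulas above give the following rounded values.

| κ | $m$ | $a$ | $u$ | $v$ | $H_\kappa(0.52)$ |
|---|---|---|---|---|---|
| 0.6373 | 0.5448962 | 0.2939788 | 0.1227610 | 0.1281564 | $4.8\cdot10^{-5}$ |
| 0.6374 | 0.5448337 | 0.2939433 | 0.1227803 | 0.1281101 | $-7.3\cdot10^{-5}$ |

Take $(x,y)=(u/\kappa,v/\kappa)\in\Delta$ from the first row. By (6), the quantity $\mathrm E[D]-\frac\kappa2(1+x^2+y^2)$ is positive at $\kappa=0.6373$. With $\mu,x,y$ fixed, it only grows when κ decreases. By (6) again, $H_\kappa(0.52)>0$ for all $\kappa\in[\frac1{e-1},0.6373]$.

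Now let $\kappa=0.6374$. By (8) we have $H_\kappa\le0$ outside the set
$$U=\{\mu:u+v\le\kappa/2\}=\{\mu:a\ge m-\kappa/2\}.$$
Since $a$ is concave in μ, the set $U$ is an interval, and it contains $0.52$. It lies in $[\frac14,\frac34]$, because $m-\kappa/2>0.226$ whereas $a<0.217$ at $\mu=\frac14$ and at $\mu=\frac34$.

From $u'=\mu f$ and $v'=-(1-F)$ we get
$$\tfrac12H_\kappa'=(\kappa-v)(1-F)-(\kappa-u)\mu f,$$
$$\tfrac12H_\kappa''=(1-F)^2+\mu^2f^2-\bigl[(\kappa-v)+(1+\mu)(\kappa-u)\bigr]f .$$
On $U$ the bracket is at least $\kappa(3+\mu)/2$. Hence $\frac12H_\kappa''\le fq$ there, where
$$q(\mu)=\frac{(1+\kappa)^2}{f}-2(1+\kappa)+(1+\mu^2)f-\frac{\kappa(3+\mu)}2 .$$
The function $q$ is convex, with $q(\frac14)<-0.16$ and $q(\frac34)<-0.37$. Moreover $f>0.8$ on $U$. Thus $H_\kappa''\le-\frac14$ on $U$. As $|H_\kappa'(0.52)|<0.002$, we conclude that on $U$
$$H_\kappa\le-7\cdot10^{-5}+2\,(0.002)^2<0 .$$

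The remaining claims follow from the continuity of $\max_\mu H_\kappa(\mu)$ in κ. □

### 3.3 The upper bound

Condition (ii) ranges over all sets $A$, while the definition of $\kappa^*$ involves only threshold sets. The next lemma closes this gap.

**Lemma 3.5.** *For $\kappa=\kappa^*$, the density $f$ satisfies condition (ii).*

*Proof.* By Lemma 3.4 we have $m<0.545<\frac78\kappa$, so (8) applies. Denote the two equal sides of (6) by $\Psi_A(\mu,x,y)$. Then
$$\Psi_A(\mu,x,y)=mx+\mathrm E[d(\alpha)\mathbf 1\{\alpha\in A\}]-\frac\kappa2(1+x^2+y^2),$$
where
$$d(\alpha)=(1-y)\,\xi_\mu(\alpha)+(y-x)\,\alpha .$$
For given $(\mu,x,y)$, the set $A=\{\alpha\in(0,\delta]:d(\alpha)>0\}$ is optimal, and the resulting value is continuous in $(\mu,x,y)$. So $\Psi$ attains its maximum over all $A$, all $\mu\in[0,1]$ and all $(x,y)\in\Delta$. Fix a maximizer with $A$ of this form.

Suppose that (ii) fails. Any pair with $a\ge0$ has $(u/\kappa,v/\kappa)\in\Delta$, so the maximum is positive by (6). The maximizer has $a\ge0$, since otherwise
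$$a+ux+vy=(1-y)a+ux+(m-u)y\le m\max\{x,y\}\le\frac\kappa2(1+x^2+y^2).$$
By (6) and maximality, $x=u/\kappa$, $y=v/\kappa$ and $H(\mu,A)>0$. Now (8) gives
$$x+y<\tfrac12,\qquad a>\tfrac38\kappa .$$
In particular $0<\mu<\delta$. We show that $A$ is the threshold set, up to a set of probability zero.

Suppose first that $A$ contains a point $z<\mu$. Then $(y-x)z>(1-y)(1-\mu)>0$. Hence $y>x$, so $d$ is increasing and $A\supseteq[z,\delta]$. Also $y\mu>(1-y)(1-\mu)$, that is, $\mu>1-y>\frac12$. With $A,x,y$ held fixed, $\Psi_A$ is differentiable in its first argument at μ, with derivative
$$(1-y)\bigl(\Pr[\alpha\in A]-f(\mu)\bigr)\le(1-y)(1-\kappa\sqrt e)<0 .$$
This contradicts maximality. So $A\subseteq[\mu,\delta]$.

On $(\mu,\delta]$ the function $d$ is affine, and it is positive just above μ. If $A$ does not contain $(\mu,\delta)$, then $x>y$, and up to endpoints $A=(\mu,z)$ with $z=\mu(1-y)/(x-y)<\delta$. In that case $a=\mu\Pr[\alpha\in A]$. Since $f$ is increasing,
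$$\kappa y=v\ge\Pr[\alpha\in A]\,\frac{z-\mu}2=\frac{a(1-x)}{2(x-y)} .$$
This gives $y(x-y)>\frac3{32}$, which is impossible because $y(x-y)\le x^2/4<\frac1{16}$.

Thus $H_{\kappa^*}(\mu)=H(\mu,A)>0$, contrary to the definition of $\kappa^*$. □

*Proof of Theorem 1.1(a).* Apply Theorem 3.1 with $\kappa=\kappa^*$, using (5) and Lemma 3.5. □

### 3.4 Computing the best α-schedule

By Theorem 1.1(a), the best α-schedule has value at most $c^*Z$. It can be found with the folklore tree structure for maintaining sums of prefix maxima.

**Proposition 3.6.** *The best α-schedule can be computed with $O(n\log^2n)$ arithmetic operations and comparisons.*

*Proof.* The LP schedule has at most $2n-1$ pieces and can be built in $O(n\log n)$ time [5]. Call a piece *active* if it contains the α-point of its job. The α-schedule follows the order of the active pieces. As α grows, there are at most $n-1$ events at which a job switches from one piece to its next. We sort these events.

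Build a balanced binary tree whose leaves are the pieces in time order. Each node τ represents the sequence of jobs with an active piece below it. Store their total processing time $P_\tau$, their total weight $W_\tau$, their makespan $E_\tau$, and the value $K_\tau$ they would have if all release dates were zero.

If the machine becomes available only at time $t\ge0$, the makespan of this sequence is $\max\{t+P_\tau,E_\tau\}$. Let $\mathrm{cost}_\tau(t)$ be its value in that case. An inner node τ with left child λ and right child ρ also stores $G_\tau=\mathrm{cost}_\rho(E_\lambda)$. Then
$$\mathrm{cost}_\tau(t)=\begin{cases}\mathrm{cost}_\lambda(t)+G_\tau&\text{if }t+P_\lambda\le E_\lambda,\\ tW_\lambda+K_\lambda+\mathrm{cost}_\rho(t+P_\lambda)&\text{otherwise.}\end{cases}$$
So one evaluation takes $O(\log n)$ time.

An event changes two leaves. Each of their $O(\log n)$ ancestors is updated, from the bottom up, with one evaluation and constant further work. After all events with the same α have been handled, one evaluation at the root with $t=0$ gives the value of the next α-schedule. □

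### 3.5 Bad instances for α-schedules

Our instances have rational data, which can be scaled to integers. For convenience we allow zero weights, ties broken as we prescribe, and *markers*. A marker at time $s$ is a job of length zero and top priority that is released at $s$. It precedes a regular job $j$ in the α-schedule exactly when $s<t_j(\alpha)$.

These conventions are harmless. For small $\theta>0$, give each marker length $\theta^2$, add θ to its weight, and shift the subsequent release dates by $\theta^2$. Perturb the other weights so that they are positive and the ratios are strictly ordered as prescribed. The order of the α-points does not change. As there are finitely many orders, all values converge uniformly in α when $\theta\to0$.

We use two kinds of instance. A *long-job instance* consists of markers and one regular job, of length 1, release date 0 and weight 0. It is a variant of the instance in [5, Section 3.6].

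A *stack instance* has rational parameters $\mu\in(0,1)$ and $x,y\ge0$ with $h=1-x-y>0$, and an integer parameter $L\ge2$. Its regular jobs have lengths
$$x,\ \underbrace{h/L,\ \dots,\ h/L}_{L\text{ jobs}},\ y,$$
where a job of length zero is omitted. Their weights are $w_j=2p_j/(1+x^2+y^2)$, and priority increases along the list. Each is released at μ times the total length of its predecessors. Thus each preempts the previous one when a μ-fraction of that job is done. In addition there are markers of weight 0 at $1/L,2/L,\dots,1$. With $D$ as in (7), let
$$R(\alpha)=\frac{2D(\alpha)}{1+x^2+y^2}\in[0,2].$$

**Lemma 3.7.** *A stack instance has $\mathrm{OPT}\le1+1/L$, and $\mathrm{val}(\alpha)\ge1+R(\alpha)-2/L$ for every α.*

*Proof.* Let $Q=x^2+y^2+h^2/L$. The regular jobs can be run in the listed order without idle time. This gives $\sum p_jC_j=(1+Q)/2$ and proves the first claim.

Among the regular jobs, the earliest α-point belongs to the first job of the list if $\alpha\le\mu$, and to the last job otherwise. In both cases it is at least $D(\alpha)$. Because of the markers, the α-schedule starts no regular job before $D(\alpha)-1/L$. Hence it has $\sum p_jC_j\ge D(\alpha)-1/L+(1+Q)/2$, which proves the second claim. □

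These instances settle the case of a fixed α, for which [5] states a lower bound of 2 relative to $Z$.

**Proposition 3.8.** *For each fixed $\alpha\in(0,1]$, the worst-case ratio of the α-schedule is exactly $\max\{1+1/\alpha,\,1+2\alpha\}$, relative to $Z$ or to OPT.*

*Proof.* The upper bound is [5, Theorem 3.3]. Stack instances with $x=y=0$, $\mu\uparrow\alpha$ and $L\to\infty$ give the lower bound $1+2\alpha$. Next take a long-job instance with markers of weights 0 and 1 at times $s$ and $s'$, where $s<\alpha\le s'\le1$. It has $\mathrm{val}(\alpha)=1+s$ and $\mathrm{OPT}=s'$. Letting $s,s'\to\alpha$ gives $1+1/\alpha$. □

A stack instance penalizes large values of α, and a long-job instance penalizes small ones. We now choose the marker weights so that the two penalties balance.

*Proof of Theorem 1.1(b).* Let $\kappa=\kappa^*$, and let expectations refer to the density $f$. By Lemma 3.4 there is a μ with $H_\kappa(\mu)=0$. It lies in $(0,\delta)$, since $H_\kappa=m^2-\kappa^2<0$ at both endpoints. For $(x,y)=(u/\kappa,v/\kappa)$ we have $x+y<1$, and (6) gives $\mathrm E[R(\alpha)]=\kappa$. (Numerically, $\mu\approx0.52$, $x\approx0.19$ and $y\approx0.20$.) Given $\varepsilon'>0$, move to nearby rational parameters with $\mathrm E[R(\alpha)]\ge\kappa-\varepsilon'$, and take the corresponding stack instance.

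*The marker weights.* For $0\le i\le L$ let $\eta_i=i/L$, and let $i_0=\lceil\delta L\rceil$. For $1\le i\le L$ put
$$R_i=R(\eta_{i-1}),\qquad X_i=(R_{i_0}-R_i)^+,$$
where $R(0)=0$. The sequence $X_i$ is nonincreasing and vanishes for $i\ge i_0$. Starting from $X_{L+1}=W_{L+1}=0$, define
$$W_i=\frac{W_{i+1}+X_i-X_{i+1}}{1-1/L},\qquad\omega_i=W_i-W_{i+1}.$$
Then $\omega_i\ge0$ for all $i$, and $\omega_i=0$ for $i\ge i_0$. Also $\sum_i\omega_i=W_1\le(1-1/L)^{-L}X_1\le8$. Summing the identities $X_l-X_{l+1}=\omega_l-W_l/L$ over $l\ge i$ gives
$$X_i=\sum_{l\ge i}\omega_l\,(1+\eta_{i-1}-\eta_l). \tag{9}$$

Take the long-job instance with a marker of weight $\omega_l$ at $\eta_l$ for $l=1,\dots,L$. Its optimum is $\Omega=\sum_l\omega_l\eta_l$, obtained by running the long job last. For $\alpha\in(\eta_{i-1},\eta_i]$, the α-schedule runs the long job from $\eta_{i-1}$ to $1+\eta_{i-1}$. By (9), its value is $\Omega+X_i$.

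Since $R(\alpha)\ge R_i$ and $R_i+X_i\ge R_{i_0}$, the α-schedules of the two instances have total value at least
$$1+\Omega+R_{i_0}-2/L\qquad\text{for every }\alpha\in(0,1]. \tag{10}$$

*Evaluating $R_{i_0}$.* Draw α from $f$ and let $i=\lceil\alpha L\rceil\le i_0$. Then $R_{i_0}=R_i+X_i$. Each value of $i$ has probability at most $2/L$, and $R$ is nondecreasing with values in $[0,2]$. Therefore
$$\mathrm E[R_i]\ge\mathrm E[R(\alpha)]-4/L\ge\kappa-\varepsilon'-4/L .$$
Every $l$ with $\omega_l>0$ has $\eta_l<\delta$. So (9) and (5) give
$$\mathrm E[X_i]\ge\sum_l\omega_l\Bigl(\kappa\eta_l-\frac1L\Bigr)\ge\kappa\Omega-\frac8L .$$
Hence (10) is at least $(1+\kappa)(1+\Omega)-\varepsilon'-14/L$. The two optimal values sum to at most $1+\Omega+1/L$.

*Merging the instances.* Let $t_0$ be a time by which both the LP schedule and an optimal schedule of the stack instance have ended. In the long-job instance, multiply all times by a large factor Λ, divide all weights by Λ, and then delay all release dates by $t_0$. Take the union of the two instances.

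Its LP schedule is the concatenation of the two LP schedules. So the value of each of its α-schedules is at least the sum of the two separate values. Its optimum exceeds the sum of the two separate optima by at most $8t_0/\Lambda$. Choosing $\varepsilon'$ small and $L$ and Λ large completes the proof. □

## 4 Conclusion

In the worst case, nothing is gained by choosing a common α with hindsight, by starting jobs before their α-points, or by comparing with the optimum instead of the LP bound. The ratio is $c^*$ in every case.

Our lower bound concerns a common α applied to the LP schedule. It does not restrict job-dependent $\alpha_j$'s or other on-line algorithms, and it is not a lower bound on $\mathrm{OPT}/Z$.

Two questions about a common α remain. First, we know the exact ratio for one prescribed value and for the whole interval $(0,1]$, but not for the best set of $k$ prescribed values. For $k=2$, Corollary 3.3 gives the upper bound 1.98. Second, the worst stack instance needs a long job to preempt tiny ones, which cannot happen with unit weights. We do not know the exact ratio of the best α-schedule derived from the LP schedule in that case.
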